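\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\title{\bf Codes attaining the refined Levenshtein bounds in Hamming spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Boyvalenkov, Danev and Stoyanova sharpened the Levenshtein bounds for $q$-ary codes of length $n$ and prescribed distance $d$ by splitting each double zero of the Levenshtein polynomial into two consecutive integers. We ask which codes attain such a bound when it is strictly better than Levenshtein's and its polynomial has positive Krawtchouk coefficients. For $d\ge2$ no binary code does. If $q$ is a power of a prime $p$ and $d\ge3$, we prove that an attaining code has $n\le c_qb^3$, where $b$ is the largest divisor of its cardinality prime to $p$ and $c_q$ does not depend on the degree of the bound. Hence, for each such $q$, only finitely many of these codes are linear, additive or systematic. In contrast, for $q=4,8,16,\ldots$, codes of Kerdock type come within a factor $1+O(n^{-1/2})$ of the refined third bound.
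\end{abstract}

\maketitle

\section{Introduction}

Let $H(n,q)$ be the Hamming space of words of length $n$ over $q$ symbols, and let $A_q(n,d)$ be the largest cardinality of a code $C\subset H(n,q)$ with minimum distance at least $d$. Levenshtein \cite{Lev95,Lev} attached to each $d$ a degree $m$ and a polynomial of that degree which gives, through Delsarte's inequalities \cite{Del}, a bound $A_q(n,d)\le L_m$. Apart from $d$ and possibly $n$, the zeros of this polynomial are double, and they are seldom integers. Boyvalenkov, Danev and Stoyanova \cite{BDS} replaced each double zero by the two integers around it (such pairs also occur in the energy bounds of Cohn and Zhao \cite{CZ}). If the new polynomial has non-negative Krawtchouk coefficients and some double zero was not an integer, one gets a bound smaller than $L_m$. We call it a {\em strict refinement}.

The paper \cite{BDS} ends with a list of parameters of codes that would attain the refinement of $L_3$, for $n\le100$ and $q\le5$. Some entries are short MDS codes, and some can be excluded individually; for instance, Polak's bound $A_4(9,6)\le120$ \cite{Pol} removes one of them. We ask whether long codes over a fixed alphabet can attain a strict refinement of any degree.

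Much is known about equality in the unrefined bounds. Perfect codes over prime power alphabets were treated by van Lint, Tiet\"av\"ainen, and Zinoviev and Leontiev (see \cite{vL,Tie}), tight $4$-designs by Noda \cite{Nod} and Gavrilyuk, Suda and Vidali \cite{GSV}, and linear two-weight $3$-designs by Calderbank \cite{Cal}. These works use a condition of Lloyd type: the zeros of an explicit polynomial have to be integers. For the refined polynomials this condition is void, since the zeros are integers by construction. Rounding also destroys the closed formulas for their sum and product. Codes whose only distances are $d$ and $d+1$ were studied in \cite{BDZZ}, but we know of no general result on codes attaining a strict refinement.

Throughout the paper, attaining a refinement includes the requirement that the Krawtchouk coefficients of its polynomial be positive. For $m=3$ and $n\ge q$ they always are \cite{BDS}. We show that no binary code attains a strict refinement with $d\ge2$ (Theorem \ref{binary}). Our main result (Theorem \ref{main}) says that if $q$ is a power of a prime $p$, and a code of cardinality $bp^e$ with $p\nmid b$ attains a strict refinement with $d\ge3$, then
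\[
n\le c_q\,b^3,
\]
whatever the degree $m$ is. Linear, additive and systematic codes have $b=1$, so for each $q$ only finitely many of them can occur.

Section 2 recalls the bounds and locates the Levenshtein nodes. In Section 3 we show that an attaining code has two consecutive distances, settle the binary case, and study the distances modulo $p$. Section 4 treats the degrees $3\le m\le7$. Section 5 treats the higher degrees; its main step is that the rounded zeros are equidistributed modulo powers of $p$ when $m$ is proportional to $n$. Section 6 discusses codes which attain or approach the refined bounds.

\section{Preliminaries}

\subsection{Krawtchouk polynomials and designs}

We use the distance $x$ as the variable and put $N=(q-1)n$. The Krawtchouk polynomials $K_i=K_i^{(n)}$ are given by
\begin{equation}\label{gen}
G_x(z)=(1+(q-1)z)^{n-x}(1-z)^x=\sum_{i\ge0}K_i^{(n)}(x)z^i .
\end{equation}
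Thus $K_i(0)=r_i=(q-1)^i\binom ni$, $K_1(x)=N-qx$, and
\begin{equation}\label{rec}
(N-qx)K_i=(i+1)K_{i+1}+(q-2)iK_i+(q-1)(n-i+1)K_{i-1}.
\end{equation}
Write $\E g=q^{-n}\sum_{x=0}^n r_xg(x)$ and $(x)_j=x(x-1)\cdots(x-j+1)$. Then $\E[K_iK_j]=r_i\delta_{ij}$ and
\begin{equation}\label{fall}
\E(x)_j=(n)_j\Big(\frac{q-1}{q}\Big)^j,\qquad
\frac{K_l(x)}{r_l}=\sum_{j=0}^l(-q)^j\binom lj\frac{(x)_j}{(q-1)^j(n)_j}.
\end{equation}
In particular, $q^{\deg g}\,\E g$ is an integer for $g\in\Z[x]$.

A code $C$ of cardinality $M$ is a {\em $\tau$-design} (an orthogonal array of strength $\tau$) if on any $\tau$ coordinates every pattern occurs $M/q^\tau$ times. If $A_w$ is the number of codewords at distance $w$ from a fixed codeword, then
\begin{equation}\label{design}
\sum_w A_wg(w)=M\,\E g\qquad(\deg g\le\tau).
\end{equation}
Rao's bound (see \cite{HSS}) gives $M\ge r_{\lfloor\tau/2\rfloor}$, and $M\ge q(N-q+2)$ if $\tau=3$. We also need the Bierbrauer--Friedman bound \cite{Bie}, which allows repeated words:
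\begin{equation}\label{BF}
M\ge q^n\Big(1-\frac{(q-1)n}{q(\tau+1)}\Big).
\end{equation}

\subsection{The Levenshtein nodes}

The facts in the next paragraph are from \cite[Sections 5 and 6]{Lev}; see also \cite[Sections 2 and 3]{BDS}.

For $\varepsilon\in\{0,1\}$ let $\xi_i^\varepsilon$ be the smallest zero of $K_i^{(n-1-\varepsilon)}(x-1)$, with $\xi_0^1=n$. One has $\xi_{i-1}^1>\xi_i^0>\xi_i^1$. The degree $m=2k-1+\varepsilon$ attached to $d$ is determined by
\[
\xi_k^\varepsilon<d\le\xi_{k-1+\varepsilon}^{1-\varepsilon}.
\]
Put $n'=n-1-\varepsilon$ and $P_i(x)=K_i^{(n')}(x-1)$. The $P_i$ are orthogonal for the functional $g\mapsto\E[x(n-x)^\varepsilon g]$, which is supported on $n'+1$ integers. The polynomial
\[
R(x)=P_k(x)P_{k-1}(d)-P_k(d)P_{k-1}(x)
\]
has simple zeros $d=x_1<x_2<\cdots<x_k\le n$, called the {\em nodes}. Let $\kappa=\lfloor m/2\rfloor=k-1+\varepsilon$, and put $x_{\kappa+1}=n$ if $\varepsilon=1$. By \cite[Theorem 5.39]{Lev} there are weights $\rho_i\ge0$ such that
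\begin{equation}\label{quad}
\E g=\rho_0g(0)+\sum_{i=1}^{\kappa+1}\rho_ig(x_i)\qquad(\deg g\le m).
\end{equation}

\begin{lemma}\label{nodes}
Let $d\ge2$ and $m\ge3$.

{\rm (a)} We have $k-1<(1-1/q)n'$. Hence $k\le n'$, and $m<n$ if $q=2$.

{\rm (b)} An interval $[a,a+1]$ with $a\in\Z$ contains at most one zero of $R$.

{\rm (c)} If $4\le m\le n$, then $|x_i-N/q|\le2\sqrt{\kappa n}$ for $1\le i\le\kappa$.
\end{lemma}

\begin{proof}
(a) Since $2\le d<\xi_{k-1}^\varepsilon$, the number $P_{k-1}(2)$ is positive. By \eqref{fall} it has the sign of $(q-1)n'-q(k-1)$.

(b) Suppose that $x_i,x_{i+1}\in[a,a+1]$, and let $g=R/((x-x_i)(x-x_{i+1}))$. Then $gR\ge0$ on $\Z$, and $\E[x(n-x)^\varepsilon gR]=0$ because $\deg g=k-2$. So $gR$ vanishes at $n'+1>k$ points, whereas it has only $k$ distinct zeros.

(c) Consider the Jacobi matrix of the polynomials $K_i^{(n-1)}(x-1)$, $0\le i\le\kappa$. By \eqref{rec}, its diagonal entries are $(N+1-(q-2)i)/q$, and its off-diagonal entries have absolute values $\sqrt{(q-1)i(n-i)}/q\le\sqrt{\kappa n}/2$. So its eigenvalues lie within $\kappa+\sqrt{\kappa n}\le2\sqrt{\kappa n}$ of $N/q$. The smallest one is $\xi_{\kappa+1}^0<d=x_1$. For $h=\prod_{i<\kappa}(x-x_i)$, formula \eqref{quad} gives $\E[xh^2(x-x_\kappa)]\ge0$. Thus $x_\kappa$ is at most the Rayleigh quotient $\E[x^2h^2]/\E[xh^2]$, and so at most the largest eigenvalue.
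\end{proof}

\subsection{The refinement}

For $2\le i\le k$ choose an integer $a_i$ with $a_i\le x_i\le a_i+1\le n$. The polynomial of \cite{BDS} is, up to a positive factor,
\[
f(x)=(d-x)(n-x)^\varepsilon\prod_{i=2}^k(a_i-x)(a_i+1-x).
\]
Let $Z\subset\{d,\ldots,n\}$ be its set of zeros. If $m>n$, then $f$ is replaced by its remainder modulo $\prod_{w=0}^n(x-w)$. In either case let $\tau=\deg f$ and write $f=\sum_{i=0}^\tau f_iK_i$. We always have $\tau\ge|Z|$, and $\tau=m$ if $m\le n$.

We say that a code $C\subset H(n,q)$ with minimum distance at least $d$ {\em attains the refinement} if $f_0,\ldots,f_\tau>0$ and $M=|C|=f(0)/f_0$. By the equality conditions in Delsarte's bound \cite{Del}, such a code is a $\tau$-design and its distances belong to $Z$. The refinement is {\em strict} if some node is not an integer; this requires $m\ge3$.

For $m=3$ everything is explicit \cite[Section 4.1]{BDS}. With $j=N-q+2-qd$, the range of $L_3$ and its second node are given by
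\begin{equation}\label{three}
j\ge0,\quad j(j+q)<(q-1)(n-2),\qquad qx_2-N=\frac{N+j}{j+q-1},
\end{equation}
and $f_0,\ldots,f_3$ are positive whenever $n\ge q$.

\section{Attaining codes -- consecutive distances and their residues}

For a code $C$ attaining a refinement, let $W=\{w:A_w>0\}\subset Z\cup\{0\}$ and $\sigma=|W|-1$. Applying \eqref{design} to the Lagrange polynomials of $Z\cup\{0\}$ shows that the numbers $A_w$ are determined by $f$. They depend neither on the code nor on the fixed codeword. In particular, $\sigma$ is the number of distances of $C$. We also get from \eqref{design} that
\begin{equation}\label{product}
\prod_{w\in Z}w=M\,\E\prod_{w\in Z}(w-x).
\end{equation}

\begin{lemma}\label{consec}
If $C$ attains a strict refinement and $m\le n$, then $W$ contains both $a_i$ and $a_i+1$ for some $i$.
\end{lemma}

\begin{proof}
Otherwise there are $c_i\in\{a_i,a_i+1\}$ such that $x(n-x)^\varepsilon g$ vanishes on $W$, where $g=(x-d)\prod_{i=2}^k(x-c_i)$. By \eqref{design}, $\E[x(n-x)^\varepsilon gh]=0$ whenever $\deg h\le k-2$. So $g$ is a combination of $P_k$ and $P_{k-1}$ that vanishes at $d$. It is therefore proportional to $R$, and all nodes are integers.
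\end{proof}

\subsection{The binary case}

\begin{theorem}\label{binary}
No binary code attains a strict refinement with $d\ge2$.
\end{theorem}

\begin{proof}
Suppose that $C$ does. By Lemma \ref{nodes}(a) we have $3\le m<n$. Every code with the same length and cardinality, and with minimum distance at least $d$, also attains the refinement and has the same set $W$.

If $d$ is even, replace the last coordinate by the parity of the others. The new code has minimum distance at least $d$ and only even distances, contrary to Lemma \ref{consec}.

Let $d\ge3$ be odd, and extend $C$ by a parity check to a code $\overline C$. Each of the $n+1$ punctured codes of $\overline C$ attains the refinement. Consequently $\overline C$ is an $m$-design. Moreover, let $U$ be the set of distances of $\overline C$ not exceeding $n$, and put $\delta=1$ if $n+1$ is a distance of $\overline C$ and $\delta=0$ otherwise. Then $W\setminus\{0\}$ is the disjoint union of the pairs $\{u-1,u\}$, $u\in U$, and of $\{n\}$ if $\delta=1$. The polynomial
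\[
x(n+1-x)^\delta\prod_{u\in U}(x-u)^2
\]
has degree $\sigma+1$, has positive mean in $H(n+1,2)$, and vanishes at $0$ and at all distances of $\overline C$. Hence $m\le\sigma\le|Z|\le m$. So $f$ has $m$ distinct zeros and $Z=W\setminus\{0\}$.

Let $\{d,d+1,\ldots,d'\}$ be the maximal run of consecutive integers in $Z$ starting at $d$. Suppose that $d'<n$. Then the run consists of $d$ and some pairs $\{a_i,a_i+1\}$, so its length is odd. It also consists of pairs $\{u-1,u\}$, so its length is even. Therefore $d'=n$ and $m=n-d+1$. As $C$ is an $m$-design, it has four words that agree on the first $m-2$ coordinates. The other $d+1$ coordinates contribute at most $4(d+1)$ to the sum of their six distances. This gives $d\le2$, a contradiction.
\end{proof}

In particular, none of the binary codes in \cite[Table 2]{BDS} exists.

\subsection{Distances modulo $p$}

From here to the end of Section 5, $q\ge3$ is a power of a prime $p$, we have $d\ge3$, and $b$ denotes the largest divisor of $M$ prime to $p$. A {\em class} is a non-empty intersection of $W$ with a residue class modulo $p$. The next lemma shows that, in a long code with small $b$, every class has the same mean as the whole distance distribution.

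\begin{lemma}\label{classes}
Let $C$ attain a refinement with $m\le n$, let $T$ be a class, and put $\Lambda=M/(bq^m)$.

{\rm (a)} The numbers $\sum_{w\in T}A_w$ and $\frac1N\sum_{w\in T}A_wK_1(w)^2$ are integer multiples of $\Lambda$.

{\rm (b)} If $1\le l\le m-\sigma+1$, $2l\le m$ and $r_l>b^2q^{2m}$, then $\sum_{w\in T}A_wK_l(w)=0$.
\end{lemma}

\begin{proof}
Since $q^m$ divides $M$, the number $\Lambda$ is an integer and a power of $p$. For $0\le l\le m-\sigma+1$ put
\[
A_{w,l}=\frac{A_w(w)_l}{(q-1)^l(n)_l}.
\]
These numbers are integers, by an argument of Delsarte \cite{Del4}. Rename the symbols so that the fixed codeword is zero, and prescribe non-zero symbols on $l\ge1$ coordinates. The $M/q^l$ codewords carrying these symbols form a design of strength $m-l\ge\sigma-1$ on the other coordinates. Their weights lie in the $\sigma$-element set $W\setminus\{0\}$. By interpolation, the number of those of weight $w$ does not depend on what was prescribed, and by double counting it equals $A_{w,l}$.

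We claim that
\begin{equation}\label{div}
\Lambda\ \Big|\ \sum_{w\in T}A_{w,l}\,g(w)\qquad\text{for every } g\in\Z[x].
\end{equation}
Let $W'=W$ if $l=0$, and $W'=W\setminus\{0\}$ otherwise. The monic polynomials with zero sets $W'\cap T$ and $W'\setminus T$ have resultant prime to $p$. So there is a polynomial $h$ of degree less than $|W'|$, with $p$-integral rational coefficients, which equals $g$ on $W'\cap T$ and vanishes on $W'\setminus T$. In both cases $\deg h\le m-l$. The sum in \eqref{div} is therefore $M/q^l$ times the mean of $h(x+l)$ in $H(n-l,q)$. By \eqref{fall} it is a $p$-integral multiple of $M/q^m$. As it is an integer, \eqref{div} follows.

Now (a) follows from \eqref{div} and the identity
\[
A_wK_1(w)^2/N=(A_{w,0}-qA_{w,1})K_1(w).
\]
For (b), formulas \eqref{fall} and \eqref{div} show that $\theta=\sum_{w\in T}A_wK_l(w)/r_l$ is a multiple of $\Lambda$. By the Cauchy--Schwarz inequality and \eqref{design}, $|\theta|\le M/\sqrt{r_l}<\Lambda$.
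\end{proof}

The next estimate follows the idea, familiar from the theory of perfect codes \cite{vL,Tie}, that nearby integers cannot all be divisible by high powers of $p$.

\begin{lemma}\label{ppart}
Let $C$ attain a refinement with $4\le m\le n$, and put $H=5\sqrt{\kappa n}$ and $\Delta=\max Z-d$. Then
\[
M\le bq^m\,n\,\Delta\,\frac{H^{\kappa-1}}{(\kappa-1)!}.
\]
\end{lemma}

\begin{proof}
By \eqref{product}, $M$ divides $q^m\prod_{w\in Z}w$. So it is enough to bound the $p$-part of this product, that is, the largest power of $p$ dividing it.

The set $Z'=\{d\}\cup\bigcup_{i=2}^\kappa\{a_i,a_i+1\}$ contains at most $\kappa$ multiples of $p$. By Lemma \ref{nodes}(c) it lies in an interval of length $H$. Let $\pi_1\ge\cdots\ge\pi_\kappa$ be the $p$-parts of these multiples, padded with ones if necessary. If $\pi_i>1$, then $Z'$ contains $i$ distinct multiples of $\pi_i$. Together with $H\ge\kappa$, this gives $\pi_i\le H/(i-1)$ for all $i\ge2$.

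The set $Z\setminus Z'$ contains at most one multiple of $p$. Let $\pi_0$ be its $p$-part, or $1$ if there is none. The larger of $\pi_0,\pi_1$ is at most $n$. The smaller is $1$ or divides a non-zero difference of elements of $Z$. Hence $\pi_0\pi_1\le n\Delta$.
\end{proof}

\section{The refinements of $L_3,\ldots,L_7$}

\subsection{The third bound}

\begin{theorem}\label{m3}
If $C$ attains a strict refinement of $L_3$, then $(q-1)n\le b^2q^6$.
\end{theorem}

\begin{proof}
Suppose that $\sqrt N>bq^3$. By \eqref{three}, $j<\sqrt N$ and $qx_2-N>N/(\sqrt N+q)>\sqrt N-q$. Therefore
\[
-K_1(w)>\sqrt N-2q>\tfrac79\sqrt N\qquad\text{for } w\in\{a_2,a_2+1\}.
\]
By Lemma \ref{consec}, both of these distances occur, and they lie in different classes. By Lemma \ref{classes}(b) with $l=1$, each of the two classes contains a point where $K_1$ is positive. The only candidates are $0$ and $d$. So one of the classes is $\{0,w\}$ with $w\in\{a_2,a_2+1\}$, and $N+A_wK_1(w)=0$. Lemma \ref{classes}(a) now gives
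\[
\Lambda\le1+A_w<1+\tfrac97\sqrt N<2\sqrt N.
\]
On the other hand, Rao's bound gives $\Lambda=M/(bq^3)>q(N-q+2)/\sqrt N>2\sqrt N$.
\end{proof}

\subsection{The next four bounds}

\begin{theorem}\label{m47}
There is a constant $c$, depending only on $q$, such that $n\le cb^3$ for every code attaining a strict refinement with $4\le m\le7$.
\end{theorem}

\begin{proof}
Otherwise there is a sequence of such codes with $m$ fixed and $n/b^3\to\infty$. Here $\kappa\in\{2,3\}$. We take $n$ large, and the implied constants depend only on $q$.

Put $X=X(x)=K_1(x)/\sqrt N$. Under $\E$ this is a normalized sum of $n$ independent, identically distributed bounded variables. So its moments of order at most $7$ differ from the standard Gaussian moments by $O(n^{-1/2})$. By Lemma \ref{nodes}(c), $X(x_i)=O(1)$ for $i\le\kappa$. Let
\[
B=\max\{1,-X(x_{\kappa+1})\}\le\sqrt N .
\]
Then $X\ge-2B$ on $Z$, and $\Delta=O(B\sqrt n)$.

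We first show that $B\to\infty$. If $m$ is odd, apply \eqref{design} to $X^{2\kappa}(X+2B)$, which is non-negative on $W$, and keep only the term $w=0$. This gives $n^{\kappa+1/2}=O(BM)$. If $m$ is even, then $B=\sqrt N/(q-1)$ and the same estimate follows from Rao's bound. Lemma \ref{ppart} gives $M=O(bBn^{\kappa/2+1})$. Hence
\begin{equation}\label{far}
n^{(\kappa-1)/2}=O(bB^2),
\end{equation}
and $B\to\infty$ because $b=o(n^{1/3})$.

Next we locate the other nodes. The polynomial $h=\prod_{i\le\kappa}(X-X(x_i))$ has bounded coefficients in $X$. At the points $0$ and $x_{\kappa+1}$ we have $|X|\ge B$, so there $hX^l=O(X^{2\kappa}/B)$ for $0\le l<\kappa$. By \eqref{quad},
\[
\E[hX^l]=O(\E[X^{2\kappa}]/B)=O(1/B)\qquad(0\le l<\kappa).
\]
The same estimate holds for the Gaussian means of $hX^l$. Thus the coefficients of $h$ differ by $O(1/B)$ from those of the Hermite polynomial $X^2-1$ or $X^3-3X$. Up to errors $O(1/B)$, the numbers $X(x_1),\ldots,X(x_\kappa)$ are therefore $1,-1$ if $\kappa=2$, and $\sqrt3,0,-\sqrt3$ if $\kappa=3$. Rounding a node changes $X$ by $O(n^{-1/2})=O(1/B)$.

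By Lemma \ref{consec} there is a class $T$ whose residue differs from that of $d$. Lemma \ref{classes}(b) gives
\begin{equation}\label{mean}
\sum_{w\in T}A_wX(w)=0 .
\end{equation}

Let $\kappa=2$. Every non-zero $w\in T$ has $X(w)\le-1/2$, so \eqref{mean} and Lemma \ref{classes}(a) give $\Lambda\le\sum_{w\in T}A_w\le1+2\sqrt N$. This contradicts $\Lambda\ge r_2/(bq^m)$.

Let $\kappa=3$. On the non-zero elements of $T$ the positive part of $X$ is $O(1/B)$, and $X(0)/M=O(n^{-5/2})$. By \eqref{mean}, $\sum_{w\in T}A_w|X(w)|=O(M/B)$. Each $w\in W$ has either $X(w)=O(1)$ or $|X(w)|\ge B/2$. Using the sixth moment for the points of the second kind, we obtain
\[
\sum_{w\in T}A_wX(w)^2=O(M/B)+O(M/B^4)=O(M/B).
\]
By \eqref{far} we have $B/b\to\infty$, so this sum is $o(\Lambda)$. By Lemma \ref{classes}(a) it vanishes. Hence $T=\{N/q\}$.

This applies to every class with residue different from that of $d$. So all distances of $C$ except $N/q$ are congruent to $d$. As $Z$ is a union of four sets, each a single integer or two consecutive integers, we get $\sigma\le5$. Since $m\ge6$, Lemma \ref{classes}(b) now applies with $l=2$ and gives $K_2(N/q)=0$. But $K_2(N/q)=-N/2$ by \eqref{rec}.
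\end{proof}

\section{Refinements of higher degree}

\subsection{Degrees small compared with the length}

\begin{theorem}\label{long}
Let $D=28q^3$. If $C$ attains a refinement with $m\ge8$ and $n\ge2D^2m$, then $n\le4D^8b^2$.
\end{theorem}

\begin{proof}
Put $u=n/\kappa\ge4D^2$. Rao's bound gives $M\ge u^\kappa$. In Lemma \ref{ppart} we have $q^m\le q^{3\kappa}$, $n\Delta\le\kappa^2u^2\le2^\kappa u^2$, and
\[
\frac{H^{\kappa-1}}{(\kappa-1)!}=5^{\kappa-1}u^{(\kappa-1)/2}\frac{\kappa^\kappa}{\kappa!}\le14^\kappa u^{(\kappa-1)/2}.
\]
Therefore $u^{(\kappa-3)/2}\le bD^\kappa$. Since $\sqrt u\ge2D$ and $\kappa\ge4$, it follows that
\[
b\ge\frac{2^{\kappa-4}\sqrt u}{D^4}\ge\frac{\sqrt{\kappa u}}{2D^4}=\frac{\sqrt n}{2D^4}. \qedhere
\]
\end{proof}

\subsection{Degrees proportional to the length}

In this range Lemma \ref{ppart} loses too much, and we need the actual number of multiples of each power of $p$ in $Z$. The next lemma concerns only the polynomials, and does not assume that a code exists. It uses the standard device of freezing the coefficients of a difference equation.

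\begin{lemma}\label{equi}
Fix $q\ge3$, a real $\eta>0$ and an integer $Q\ge1$. If $n\to\infty$ with $d\ge3$ and $m\ge\eta n$, then the number of multiples of $Q$ in $Z$ is $|Z|/Q+o(n)$.
\end{lemma}

\begin{proof}
The vector $v(x)=(P_k(x),P_{k-1}(x))^{\mathsf T}$ is never zero. Up to a positive constant, $R(x)=\ell_n(v(x))$ for a linear functional $\ell_n$ of norm one. It suffices to treat a subsequence along which $\ell_n\to\ell$ and $k/n\to\mu$. By the hypothesis and Lemma \ref{nodes}(a), $0<\mu<1$.

By Lemma \ref{nodes}(b), the set $Z$ can be read off from signs. Namely, let $w\notin\{d,n\}$ be an integer such that $R(w-1)$, $R(w)$ and $R(w+1)$ are non-zero. Then
\begin{equation}\label{signs}
w\in Z\iff R(w-1),\ R(w),\ R(w+1)\text{ do not all have the same sign}.
\end{equation}

Put $\gamma=q-1$. The generating function \eqref{gen} for the length $n'$ satisfies $(1+\gamma z)G_{y+1}=(1-z)G_y$ and $(1-z)G_y'=\gamma(n'-y)G_{y+1}-yG_y$. Comparing coefficients, with $y=x-1$, we find
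\begin{align*}
(n'-y)P_k(x+1)&=(n'-y-k)P_k(x)-(n'-k+1)P_{k-1}(x),\\
\gamma(n'-y)P_{k-1}(x+1)&=kP_k(x)+(y-k+1)P_{k-1}(x).
\end{align*}
So, when $x/n\to\xi\in(0,1)$, the matrix which takes $v(x)$ to $v(x+1)$ tends to
\[
S(\xi)=\frac1{1-\xi}\begin{pmatrix}1-\xi-\mu&\mu-1\\ \mu/\gamma&(\xi-\mu)/\gamma\end{pmatrix}.
\]
We have
\[
\det S(\xi)=\frac{\xi}{\gamma(1-\xi)}>0,\qquad
c(\xi):=\frac{\operatorname{tr}S(\xi)}{2\sqrt{\det S(\xi)}}=\frac{\gamma(1-\xi)+\xi-q\mu}{2\sqrt{\gamma\xi(1-\xi)}} .
\]
Since $\gamma\ne1$, the function $c$ takes each value at most twice. Also, the line $\ker\ell$ is invariant under $S(\xi)$ for at most one $\xi$. Indeed, a line invariant for two values is invariant under $\operatorname{diag}(-1,1/\gamma)$ and so is a coordinate axis, whereas both off-diagonal entries of $S(\xi)$ are non-zero. Call $\xi$ {\em regular} if $\ker\ell$ is not invariant under $S(\xi)$ and $c(\xi)$ is not the cosine of a rational multiple of $\pi$. All but countably many $\xi$ are regular.

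Let $\chi(w)=1-1/Q$ if $Q\mid w$, and $\chi(w)=-1/Q$ otherwise. For an integer $J\ge1$ put
\[
F_{n,J}(\xi)=\frac1J\,\Big|\sum_{w\in Z,\ 1\le w-\lfloor\xi n\rfloor\le J}\chi(w)\Big|\le1 .
\]
We claim that for every regular $\xi$,
\begin{equation}\label{local}
\lim_{J\to\infty}\limsup_{n\to\infty}F_{n,J}(\xi)=0 .
\end{equation}

Fix $J$ and take a subsequence which realizes the upper limit. We may assume that $\lfloor\xi n\rfloor$ is constant modulo $Q$ and that the unit vector in the direction of $v(\lfloor\xi n\rfloor)$ tends to some $v_0$. For $0\le i\le J+1$, suitable positive multiples of $R(\lfloor\xi n\rfloor+i)$ then tend to
\[
u_i=(\det S(\xi))^{-i/2}\,\ell(S(\xi)^iv_0).
\]
By regularity $(u_0,u_1)\ne(0,0)$, and by the Cayley--Hamilton theorem $u_{i+1}=2c(\xi)u_i-u_{i-1}$. There are two cases.

If $|c(\xi)|>1$, then $u_i=(\operatorname{sgn}c(\xi))^i(\alpha\rho^i+\beta\rho^{-i})$ with $\rho>1$. The second factor vanishes at most once and changes sign at most once. By \eqref{signs}, for large $n$ either all or none of the $J$ points lie in $Z$, apart from a number of exceptions bounded by an absolute constant. Hence $F_{n,J}(\xi)=O(Q/J)$.

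If $c(\xi)=\cos\vartheta$ with $0<\vartheta<\pi$, then $u_i=\alpha\sin(i\vartheta+\varphi)$ with $\alpha\ne0$ and $\vartheta/\pi$ irrational. Again at most one $u_i$ vanishes. By \eqref{signs}, for large $n$ and with boundedly many exceptions, $\lfloor\xi n\rfloor+i\in Z$ exactly when $i\vartheta+\varphi$ is within $\vartheta$ of $\pi\Z$. The rotation of $\mathbb R/\pi\Z$ by $Q\vartheta$ is irrational. By Weyl's theorem, this event has the same limiting frequency as $J\to\infty$ in every residue class of $i$ modulo $Q$, uniformly in $\varphi$. Since $\chi$ has mean zero, \eqref{local} follows.

Finally, averaging over the windows gives
\[
\frac1n\Big|\sum_{w\in Z}\chi(w)\Big|\le\int_0^1F_{n,J}(\xi)\,d\xi+O(J/n).
\]
Let $n\to\infty$ and then $J\to\infty$. Fatou's lemma for upper limits, bounded convergence and \eqref{local} show that the left side tends to zero.
\end{proof}

\begin{theorem}\label{short}
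Fix $q$ and $\eta>0$. For codes attaining a refinement with $m\ge\eta n$ we have
\[
\log_qb\ge\frac{m}{4(q-1)}-o(n)\qquad\text{as } n\to\infty .
\]
\end{theorem}

\begin{proof}
Let $\nu$ be the $p$-adic valuation. Fix $E$ and apply Lemma \ref{equi} with $Q=p,\ldots,p^E$. The higher powers of $p$ contribute at most $n/p^E$ to $\nu(\prod_{w\in Z}w)$. Since $E$ is arbitrary,
\[
\nu\Big(\prod_{w\in Z}w\Big)\le\frac{|Z|}{p-1}+o(n).
\]
The polynomial $\prod_{w\in Z}(w-x)$ is an integer combination of the $(x)_i$ with $i\le|Z|$. By \eqref{fall} and Legendre's formula,
\[
\nu(\E(x)_i)\ge\nu(i!)-i\nu(q)\ge\frac{|Z|}{p-1}-|Z|\nu(q)-O(\log n),
\]
where we used $1/(p-1)\le\nu(q)$. Thus \eqref{product} gives $\nu(M)\le|Z|\nu(q)+o(n)$, and so
\begin{equation}\label{upper}
\log_qM\le\tau+\log_qb+o(n).
\end{equation}

Now let $n_1=\lfloor\tau+\tau/(2q-2)\rfloor$. If $n\le n_1$, then \eqref{BF} gives $M>q^{n-1}/2>q^{n-2}$, which contradicts the Singleton bound because $d\ge3$. So $n>n_1$. Applying \eqref{BF} to the first $n_1$ coordinates, we get $M>q^{n_1-2}$. Hence
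\[
\log_qM\ge\tau+\frac{\tau}{2(q-1)}-3 .
\]
By Lemma \ref{nodes}(b), the numbers $d,a_2+1,\ldots,a_k+1$ are distinct, so $\tau\ge|Z|\ge k\ge m/2$. Comparison with \eqref{upper} completes the proof.
\end{proof}

\subsection{All degrees together}

\begin{theorem}\label{main}
Let $q$ be a power of a prime $p$. There is a constant $c_q$ with the following property. If $d\ge3$ and $C\subset H(n,q)$ attains a strict refinement of any degree (with positive Krawtchouk coefficients), then
\[
n\le c_q\,b^3,
\]
where $b$ is the largest divisor of $|C|$ prime to $p$.
\end{theorem}

\begin{proof}
For $q=2$ there is no such code, by Theorem \ref{binary}. Let $q\ge3$. The degrees $m\le7$ are covered by Theorems \ref{m3} and \ref{m47}. The case $m\ge8$, $n\ge2D^2m$ is Theorem \ref{long}. In the remaining case, Theorem \ref{short} with $\eta=1/(2D^2)$ shows that $b\ge n$ once $n$ exceeds a number depending only on $q$.
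\end{proof}

\begin{corollary}\label{finite}
Let $q$ be a power of a prime $p$. Only finitely many $q$-ary codes whose cardinality is a power of $p$ attain a strict refinement with $d\ge3$. This includes all linear, additive and systematic codes.
\end{corollary}

\begin{remark}
We do not give a value for $c_q$, since the proof of Lemma \ref{equi} uses compactness. For $q\ge3$ the positivity of the coefficients $f_i$ was used only to know that $C$ is a $\tau$-design with distances in $Z$.
\end{remark}

\section{Codes attaining or approaching the refined bounds}

Let $q\ge4$ be a prime power, let $v\ge q$ be a power of $q$, and put
\begin{equation}\label{par}
n=\frac{v^2-1}{q-1},\qquad d=\frac{v^2-v}{q}.
\end{equation}
Then $j=v+1-q>0$, and the second inequality in \eqref{three} reduces to $q<(q-2)v$, which holds. The second node is $x_2=(v^2+v)/q-1/v$, so we have a strict refinement of $L_3$. In the variable $y=K_1(x)$ its polynomial is
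\[
q^3f=(y^2+2y-N)(y+v+1-q).
\]
From $\E y=0$, $\E y^2=N$ and $\E y^3=(q-2)N$ we get $q^3f_0=qN$. The refined bound is therefore
\begin{equation}\label{bnd}
A_q(n,d)\le\frac{v^2(v^2+v-q)}{q}.
\end{equation}

\begin{example}
For $v=q$ the bound \eqref{bnd} equals $q^3$ and is attained by the Reed--Solomon code with parameters $[q+1,3,q-1]$. So the finite set in Corollary \ref{finite} is non-empty for every $q\ge4$, and $c_q\ge q+1$.
\end{example}

The next example shows that Corollary \ref{finite} does not come from a gap of a constant factor between the bounds and the codes. It evaluates a Kerdock set on a projective space. For the affine version, which gives the known $q$-ary Kerdock codes, see \cite{Rua} and the references there.

\begin{example}
Let $q\ge4$ be a power of $2$ and $v=q^r$. There are $q^{2r-1}$ alternating forms on $\F_q^{2r}$ with non-singular pairwise differences \cite{DG,Kan}. Each is the polar form of $q^{2r}$ quadratic forms. Evaluate all these quadratic forms at fixed representatives of the $n$ projective points.

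The difference of two of them is either the square of a non-zero linear form or a non-degenerate quadratic form. Accordingly, it is non-zero at $v^2/q$ or at $(v^2\pm v)/q$ points. We obtain a code with the parameters \eqref{par} and cardinality $v^4/q$, a power of $2$. The bound \eqref{bnd} exceeds this cardinality by the factor
\[
1+\frac{v-q}{v^2}=1+O(n^{-1/2}).
\]
For instance, $16384\le A_4(85,60)\le17152$.
\end{example}

\begin{remark}
A complete list of the attaining additive codes for all $q$ would decide an old question in finite geometry. An {\em egg} in $\F_p^{2\alpha+\beta}$ is a family of $p^\beta+1$ subspaces of dimension $\alpha$, any three of them independent, each lying in a subspace of dimension $\alpha+\beta$ that meets the others trivially. With $\lambda=p^{\beta-\alpha}$, every hyperplane contains $0$, $1$ or $\lambda+1$ members \cite[Section 8.7]{PT}.

Restricting the linear functionals to the members gives an additive $3$-design over $q=p^\alpha$ symbols, of length $n=\lambda q+1$, with distances among $d=\lambda(q-1)$, $n-1$ and $n$. If $\alpha<\beta<2\alpha$, then \eqref{three} holds with $j=1$ and $x_2=n-\lambda/q$. So $Z=\{d,n-1,n\}$, and by \eqref{design} the code attains a strict refinement of $L_3$. To our knowledge, the existence of eggs with $\alpha<\beta<2\alpha$ is open.
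\end{remark}

We do not know whether every linear code attaining a strict refinement is MDS. We also leave open whether, for a fixed $q\ge3$, Corollary \ref{finite} holds without a condition on the cardinality.

\end{document}
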